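\documentclass{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Distributed linear models:\\ Keeping the sequential convergence rate on Gaussian-like features,\\ beyond quadratic losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated variance-reducing methods minimise a sum of $N$ smooth losses with condition number $\kappa$ in about $1+\sqrt{\kappa/N}$ passes per digit of accuracy. On $K$ nodes, distributed first-order methods need about $1+\sqrt{K\kappa/N}$ synchronisations per digit in the worst case. We remove the factor $K$ for linear models whose $d$-dimensional features are Gaussian, or concentrate like Gaussians, with any covariance. It is enough that one node holds a large constant times $d+\log N$ datapoints. With high probability over the features, $\tilde O(1+\sqrt{\kappa/N})$ expected synchronisations per digit then suffice, each costing one local pass and $O(d)$ numbers per node. This holds simultaneously for all labels, all smooth convex losses and all convex regularisers for which the objective is strongly convex. For $1$-Lipschitz convex losses, with neither smoothness nor strong convexity, polylogarithmically many synchronisations reach an error $\tilde O(Dd/N)$ on a domain of diameter $D$ in the covariance norm. The hidden factors are powers of $\log(Nd)$.
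\end{abstract}

\section{Introduction}
Training a linear predictor on $N$ datapoints amounts to minimising
\begin{align*}
f(w) &= \frac1N\sum_{i=1}^N \phi_i(x_i^\top w) + \psi(w) \; ,
\end{align*}
where $x_i\in\R^d$ is a feature vector, $\phi_i:\R\to\R$ is a convex loss which contains the label, and $\psi$ is a convex regulariser or constraint. Least squares, logistic regression, support vector machines and quantile regression all have this form. When each $\phi_i'$ is $1$-Lipschitz and $f$ is $\mu$-strongly convex, the usual measure of difficulty is $\kappa=\mathbb{E}\|x_i\|^2/\mu$.

On one machine, SAGA~\citep{defazio} gains a digit of accuracy in a constant number of passes as long as $\kappa$ is at most of order $N$. Accelerated methods~\citep{lin,allenzhu} need $\tilde O(1+\sqrt{\kappa/N})$ passes per digit in general. These methods are sequential. When the data are spread over $K$ nodes holding $n=N/K$ points each, one would like a pass to take the time of a local pass and to need only a few synchronisations.

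In the worst case this is too much to ask. \citet{arjevani} showed that a broad class of methods needs about $\sqrt\kappa$ synchronisations per digit when the local objectives are unrelated. For randomly split data, \citet{lee} obtained $\tilde O(1+\sqrt{\kappa/n})$ by storing additional samples on each node, and \citet{jin} showed that such samples can be reused across iterations. \citet{lee} also proved a lower bound for distributed first-order methods which matches this rate up to logarithms. On their hard instances, distribution thus costs a factor $\sqrt K$.

\citet{dsaga} gave reasons to expect better from typical data. They proved that their distributed version of SAGA, with quadratic losses and exact local solves, converges at a rate set by the similarity of the local Hessians. For Gaussian features they estimated this rate by a function of $d/n$ alone. In their logistic regression experiments, the progress per synchronisation under nearly exact local solves hardly changed with $K$. Their analysis, however, is limited to quadratics, and Gaussian least squares is a special problem: once the features are whitened, it is well conditioned. Other losses have flat regions, their curvature comes from a subset of the datapoints which changes with $w$, and whitening does not repair their conditioning.

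We show that the factor $\sqrt K$ nevertheless disappears for all of these losses. Let the features be independent and Gaussian with any covariance $\Sigma$, or more generally satisfy Assumption~\ref{ass:features}. Let one node either know $\Sigma$ or hold $n\ge C(d+\log N)$ of the points. With high probability over the features, the following two statements hold for all losses at once, so the labels may be chosen by an adversary who has seen the data.
\begin{itemize}
\item If the losses are smooth and $f$ is strongly convex, a relative error $\epsilon$ is reached in $\tilde O(1+\sqrt{\kappa/N})\log(2/\epsilon)$ expected synchronisations (Theorem~\ref{thm:smooth}). Each costs one local pass, so the number of passes is that of the sequential methods, up to logarithms.
\item If the losses are $1$-Lipschitz and $\dom\psi$ has diameter $D$ in the norm defined by $\Sigma$, an error $\tilde O(Dd/N)$ is reached in polylogarithmically many synchronisations (Theorem~\ref{thm:lipschitz}). No smoothness, strong convexity or noise condition is needed.
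\end{itemize}
Take for instance $\Sigma=I$, $n$ proportional to $d$, and $\kappa=N$. Accelerated gradient descent and the method of \citet{lee} both guarantee about $\sqrt K$ synchronisations per digit, whereas our bound is polylogarithmic. The powers of the logarithm are large, so these are results on the complexity of the problem and not yet a practical method.

The work closest to ours uses the data of one node as a preconditioner. DANE~\citep{dane}, DiSCO~\citep{disco} and SPAG~\citep{spag} rely on the local and global Hessians being uniformly close, and their bounds grow polynomially once $\kappa$ exceeds $n$. \citet{jordan} and \citet{fan} need only logarithmically many synchronisations, but under curvature assumptions on the risk. \citet{agarwal} precondition with the covariance, and their linear rate depends on the strong convexity of the loss. \citet{carmon} improve the exponent for losses with a stable Hessian, such as the logistic loss, but it remains positive. Our starting point is different. For Gaussian features, \emph{every} reweighted covariance matrix is, up to a small additive term, comparable to a multiple of $\Sigma$ outside of $O(\log N)$ directions. For a quadratic, a few outlying eigenvalues are harmless to conjugate gradients~\citep{axelsson}, and \citet{kelner} treat non-quadratic objectives which split along fixed subspaces. Here both the multiple and the exceptional directions move with $w$, and most of the paper is devoted to following them. To our knowledge, no polylogarithmic bound was known for general convex losses when $N\gg d$.

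\section{The needle method}
\label{sec:method}
Node 1 acts as a coordinator. It knows $\psi$, which is proper, closed and convex, and we let it solve exactly any convex problem involving only $\psi$ and quantities it has computed or received. We count \emph{synchronisations}. In one synchronisation, node 1 broadcasts $O(d)$ real numbers, each node makes at most one pass over its data, and node 1 receives the sum of $K$ messages of $O(d)$ real numbers. For $h\in[0,1]^N$, write
\begin{align*}
H(h)=\frac1N\sum_i h_i\,x_ix_i^\top\;,\qquad \bar h=\frac1N\sum_i h_i\;.
\end{align*}
A gradient costs one synchronisation. So does the product of $H(h)$ with a vector, when $h_i$ is stored next to $x_i$.

The method needs a single deterministic property of the features. Throughout, $N\ge3$ and $C_0$ is a sufficiently large absolute constant.

\begin{definition}[Regular features]
Let $\lambda_0>0$, let $0\preceq S\preceq N\lambda_0I$ and let $\ell\ge C_0\log(Nd)$ be an integer. The features are $(S,\lambda_0,\ell)$-regular if, for every $h\in[0,1]^N$,
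\begin{align}
&H(h)\preceq \ell\,\bar h S+\lambda_0I\;,\tag{R1}\label{eq:R1}\\
&H(h)+\lambda_0I-\bar hS\ \text{ has at most $\ell$ negative eigenvalues.}\tag{R2}\label{eq:R2}
\end{align}
\end{definition}

Node 1 is given $S$, $\lambda_0$ and $\ell$. In Section~\ref{sec:gaussian}, $S$ will be a multiple of its local covariance, $\ell$ will be of order $\log(Nd)$, and $\lambda_0$ will be about $\tr\Sigma/N$.

Rather than following the Hessian, we follow the sublevel set $\{f\le f^*+\Delta\}$, where $f^*=\min f$. We enclose it in a \emph{needle}: a neighbourhood of thickness about $r$ around an affine subspace of dimension at most $\ell$. We also keep a point of this set at which moving every prediction by $\pm r$ is inexpensive. Such a problem is low-dimensional along the axis of the needle and well conditioned across it, so a cutting-plane method solves it roughly in few steps. Its certificate of accuracy then gives one of two things. Either it yields a point with error $\Delta/2$, or it reveals many datapoints whose loss bends at scale $r$. In the second case, \eqref{eq:R2} shows that these datapoints confine the sublevel set in all but $\ell$ directions, and we can halve $r$.

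\subsection{Algorithm}
We first describe the method when $\dom\psi$ has Euclidean diameter at most $D$. We use the following notation.
\begin{itemize}
\item $\|u\|_A^2=u^\top Au$, $\dist_A$ is the associated distance, and $\Pi_V$ is the Euclidean projection onto a subspace $V$. The right derivative of $\phi_i$ is $\phi_i'$.
\item For $\rho\ge0$, $\phi_i^\rho(t)=\frac12[\phi_i(t+\rho)+\phi_i(t-\rho)]$. We set $L_\rho(v)=\frac1N\sum_i\phi_i^\rho(x_i^\top v)$ and $f_\rho=L_\rho+\psi$. These are convex functions, they are non-decreasing in $\rho$, and $f_0=f$.
\item Evaluating each derivative at two points gives a subgradient of $L_\rho$ and a change of slope:
\begin{align*}
g_\rho(v)&=\frac1{2N}\sum_i\left[\phi_i'(x_i^\top v+\rho)+\phi_i'(x_i^\top v-\rho)\right]x_i\;,\\
c_i(v)&=\frac12\left[\phi_i'(x_i^\top v+\rho)-\phi_i'(x_i^\top v-\rho)\right]\ge0\;.
\end{align*}
\item $\gamma=(2\ell^3)^{-1/2}$ and $\bar R=e^{4\ell}$. The integers $q$, $R$ and $T$ are sufficiently large constant multiples of $\ell^2$, $\ell$ and $\ell^5$, chosen in this order.
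\end{itemize}
The initialisation and the final accuracy $\Delta_*$ depend on the losses.
\begin{itemize}
\item \emph{Smooth case.} Each $\phi_i'$ is $1$-Lipschitz. We pick any $w'\in\dom\psi$, let $w_0$ minimise $\nabla L_0(w')^\top v+\psi(v)$, and set
$r_0=D\sqrt{N\lambda_0}$, $\Delta_0=2\ell N\lambda_0D^2$ and $\Delta_*=2^{15}\lambda_0D^2$.
\item \emph{Lipschitz case.} Each $\phi_i$ is $1$-Lipschitz and $S=I/192$, which will be arranged by whitening. We let $w_0$ minimise $\psi$, and set
$r_0=D$, $\Delta_0=(2+\ell+\lambda_0)D$ and $\Delta_*=2^{23}\ell\lambda_0D$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Needle method}
\label{alg:main}
Start from $w=w_0$, $r=r_0$, $\Delta=\Delta_0$ and $V=\{0\}$. For stage $j=0,1,\dots$, do:
\begin{enumerate}
\item If $\Delta\le\Delta_*$, return $w$. Otherwise set $\rho=(2-\frac{j+1}\ell)r$ and $Q=S/r^2+I/D^2$.
\item Represent a pair $(v,\xi)\in\R^d\times\R$ by $z=(Q^{1/2}(v-w),\xi)$. Run Alg.~\ref{alg:cut} with $V'=Q^{1/2}V\times\R$ and
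\begin{align*}
\mathcal C&=\{z:\ \Delta\,\xi\ge\psi(v)-\psi(w)+g_\rho(w)^\top(v-w)\}\;,\\
G(z)&=\left(Q^{-1/2}[g_\rho(v)-g_\rho(w)]/\Delta,\ 1\right).
\end{align*}
Let $p_t$ be the weights it returns, and $(v_t,\xi_t)$ the pair represented by $z_t$.
\item On each node, compute $c_i=\sum_tp_t\,c_i(v_t)$. Set $\bar c=\frac1N\sum_ic_i$.
\item If $16r\bar c\le\Delta$, make a \emph{descent step}: replace $w$ with $\sum_tp_tv_t$ and halve $\Delta$.
\item Otherwise make a \emph{thinning step}: replace $V$ with the output of Alg.~\ref{alg:axis} for $\pi_i=c_i/(N\bar c)$, then halve $r$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Cutting planes in a needle}
\label{alg:cut}
\textbf{input} A closed convex set $\mathcal C\ni0$, a subspace $V'$, a map $G$ which does not vanish on $\mathcal C$

Set $z_0=0$, $\eta=T^{-1/2}$ and $A_0=\Pi_{V'}/(2\bar R^2)+(I-\Pi_{V'})/(2R^2)$. For $t=0$ to $T-1$, do:
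\begin{enumerate}
\item Set $G_t=G(z_t)$, $a_t=G_t/\|G_t\|_{A_t^{-1}}$ and $A_{t+1}=A_t+\frac\eta2a_ta_t^\top$.
\item Let $z_{t+1}$ be the projection of $z_t-\eta A_{t+1}^{-1}a_t$ onto $\mathcal C$ for the norm $\|\cdot\|_{A_{t+1}}$.
\end{enumerate}
Let $\mathcal Z=\{z\in\mathcal C:\ \dist(z,V')\le R,\ \|z\|\le\bar R\}$. Return $z_0,\dots,z_{T-1}$ and a probability vector $p$ minimising $\max_{z\in\mathcal Z}\sum_tp_tG_t^\top(z_t-z)$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{Finding the axis}
\label{alg:axis}
\textbf{input} A probability vector $\pi$ on the datapoints, the current $r$ and $Q$

Set $\mathcal A_0=\{1,\dots,N\}$. For $k=0$ to $\ell$, do:
\begin{enumerate}
\item Let $M_k=r^{-2}\sum_{i\in\mathcal A_k}\pi_i\,x_ix_i^\top+I/D^2$. This matrix is only used through products with vectors.
\item Draw a standard Gaussian $\Omega\in\R^{d\times\ell}$. Let $V_k$ be the range of $(I-\frac1{2\ell}Q^{-1}M_k)^qQ^{-1/2}\Omega$.
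\item Take an $M_k$-orthonormal basis $(e_s)$ of $V_k$ and set $\mathcal A_{k+1}=\{i\in\mathcal A_k:\ \sum_s(x_i^\top e_s)^2\le2\ell^2r^2\}$.
\end{enumerate}
Return $V_\ell$.
\end{algorithm}

The two subroutines are built from known ideas. Alg.~\ref{alg:cut} is a variant of the subgradient ellipsoid method of \citet{rodomanov}, and its weights are an accuracy certificate in the sense of \citet{nemirovski}. Alg.~\ref{alg:axis} alternates randomised subspace iteration~\citep{halko} with outlier removal in the manner of \citet{dunagan}. The two kinds of steps in Alg.~\ref{alg:main} resemble the serious and null steps of bundle methods. As with SAGA on linear models, each node stores a constant number of scalars per datapoint. Unlike in distributed SAGA, the nodes make no local stochastic updates.

\section{Convergence Proof for Regular Features}
\label{sec:proof}
In this section the features are $(S,\lambda_0,\ell)$-regular and $C$ denotes absolute constants. Let $\mathcal L=\{f\le f^*+\Delta\}$. We will show that, at the start of stage $j$,
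\begin{align}
&f_{(2-j/\ell)r}(w)\le f^*+\Delta\;,\tag{I1}\label{eq:I1}\\
&\dim V\le\ell\quad\text{and}\quad\dist_Q(v-v',V)\le R\ \text{ for all }v,v'\in\mathcal L\;.\tag{I2}\label{eq:I2}
\end{align}

We first count the stages. In the Lipschitz case, $S\preceq N\lambda_0I$ gives $\lambda_0\ge1/(192N)$. Thus $\Delta_0/\Delta_*\le\ell N$ in both cases, which limits the number of descent steps. A thinning step requires $\Delta_*<16r\bar c$. Since $\bar c\le2r$ in the smooth case and $\bar c\le1$ in the Lipschitz case, it requires $r>r_0/N$. The method therefore stops after at most $\log_2(\ell N)+\log_2N+2<\ell$ stages, whatever the random draws.

Consider a stage which is executed, so that $\Delta>\Delta_*$, $2^{-\ell}r_0\le r\le r_0$ and $r\le\rho\le2r$. With $\tau=r/\ell$, \eqref{eq:I1} reads $f_{\rho+\tau}(w)\le f^*+\Delta$. Let $\beta=1$ in the smooth case and $\beta=\ell/r$ in the Lipschitz case. Our choices of $r_0$ and $\Delta_*$ give, in both cases,
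\begin{align}
&\phi_i'(t+\delta)-\phi_i'(t-\delta)\le2\beta\delta\quad\text{for all $t$ and all }\delta\ge\tau\;,\label{eq:beta}\\
&\beta\lambda_0I\preceq2^{-15}\Delta Q\;,\qquad D^{-2}I\preceq Q\preceq4^{\ell+1}D^{-2}I\;.\label{eq:scale}
\end{align}
We also need two consequences of \eqref{eq:R1}. The first is $H(\mathbf 1)\preceq2\ell N\lambda_0I$. The second is a tail bound: for $s\ge0$,
\begin{align}
\frac1N\sum_{i:\,|x_i^\top u|>s}(x_i^\top u)^2\le2\lambda_0\|u\|^2\qquad\text{whenever }s^2\ge2\ell\|u\|_S^2\;.\label{eq:tail}
\end{align}
Indeed, let $h$ be the indicator of these datapoints and $e$ the left-hand side. Then $e\ge\bar hs^2$, and \eqref{eq:R1} gives $e\le\bar hs^2/2+\lambda_0\|u\|^2\le e/2+\lambda_0\|u\|^2$.

The first lemma says that two evaluations per datapoint give more than a tangent plane.

\begin{lemma}[Sharpened cut]
\label{lem:cut}
For all $v,y\in\R^d$,
\begin{align*}
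L_0(v)\ge L_\rho(y)+g_\rho(y)^\top(v-y)+\frac1N\sum_ic_i(y)\left(|x_i^\top(v-y)|-2\rho\right).
\end{align*}
\end{lemma}

\begin{proof}
Fix $i$ and drop the index. Let $t=x^\top y$, $\delta=x^\top(v-y)$, and write $\phi'(t\pm\rho)=\alpha\pm c$. By convexity, $\phi(t+\delta)$ is at least each of
\begin{align*}
l_\pm=\phi(t\pm\rho)+(\alpha\pm c)(\delta\mp\rho)\;.
\end{align*}
Their mean is $\phi^\rho(t)+\alpha\delta-c\rho$. Their half-difference is $c\delta+\frac12[\phi(t+\rho)-\phi(t-\rho)]-\alpha\rho$, and the last two terms add up to a number in $[-c\rho,c\rho]$. Hence $\max(l_+,l_-)\ge\phi^\rho(t)+\alpha\delta+c|\delta|-2c\rho$. It remains to average over $i$.
\end{proof}

Next, \eqref{eq:I1} makes the smoothed loss nearly linear on a ball around $w$.

\begin{lemma}[Inner ball]
\label{lem:inner}
Assume \eqref{eq:I1} and let $B(u)=L_\rho(w+u)-L_\rho(w)-g_\rho(w)^\top u$. Then $B(u)\le\Delta(2+\ell N\|u\|_Q^2)$ for all $u$, and $B(u)\le3\Delta$ when $\|u\|_Q\le\gamma$.
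\end{lemma}

\begin{proof}
Let $t_i=x_i^\top w$ and $\delta_i=|x_i^\top u|$. Since $B\ge0$,
\begin{align*}
B(u)\le B(u)+B(-u)=\frac1N\sum_i\left[\phi_i^\rho(t_i+\delta_i)+\phi_i^\rho(t_i-\delta_i)-2\phi_i^\rho(t_i)\right].
\end{align*}
If $\delta_i\le\tau$, the first two terms in the bracket add up to $\phi_i^{\rho+\delta_i}(t_i)+\phi_i^{\rho-\delta_i}(t_i)\le2\phi_i^{\rho+\tau}(t_i)$. These datapoints therefore contribute at most $2[f_{\rho+\tau}(w)-f_\rho(w)]\le2\Delta$.

If $\delta_i>\tau$, the bracket is at most $2\beta\delta_i^2$ by convexity and \eqref{eq:beta}. For any $u$, these datapoints contribute at most $2\beta u^\top H(\mathbf 1)u\le\ell N\Delta\|u\|_Q^2$, by \eqref{eq:scale}. When $\|u\|_Q\le\gamma$, we have $2\ell\|u\|_S^2\le2\ell\gamma^2r^2=\tau^2$. Then \eqref{eq:tail} bounds their contribution by $4\beta\lambda_0\|u\|^2\le\Delta$.
\end{proof}

An inner ball is all that Alg.~\ref{alg:cut} needs. The length $\bar R$ of the needle enters its cost only through a logarithm.

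\begin{lemma}[Certificate]
\label{lem:certificate}
Assume that $\dim V'\le\ell+1$ and that $G(z)^\top(z'-z)\le5$ for all $z\in\mathcal C$ and $\|z'\|\le\gamma$. Then the output of Alg.~\ref{alg:cut} satisfies $\sum_tp_tG_t^\top(z_t-z)\le\frac14$ for all $z\in\mathcal Z$.
\end{lemma}

\begin{proof}
The set $\mathcal Z$ is non-empty, compact and convex. By the minimax theorem, it suffices to rule out a point $z\in\mathcal Z$ with $G_t^\top(z_t-z)>\frac14$ for every $t$. Suppose there is one. The assumption gives $G_t^\top z_t\ge\gamma\|G_t\|-5$. Hence $\tilde z=\frac{20}{21}z\in\mathcal C$ satisfies
\begin{align*}
G_t^\top(z_t-\tilde z)\ge m\|G_t\|\qquad\text{with }m=\gamma/21\;.
\end{align*}
Let $b_t=\|z_t-\tilde z\|_{A_t}^2$ and $l_t=a_t^\top(z_t-\tilde z)$. Then $b_0\le1$ and $m\|a_t\|\le l_t\le\sqrt{b_t}$. The projection does not increase the distance to $\tilde z$, so
\begin{align*}
b_{t+1}\le b_t+\tfrac\eta2l_t^2-2\eta l_t+\eta^2\;.
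\end{align*}
As long as $b_t\le2$, this is at most $b_t-\eta l_t+\eta^2$. By induction $b_t\le1+t\eta^2\le2$ for all $t\le T$, and summing gives $\eta\sum_tl_t\le2$. Thus $\sum_t\|a_t\|\le2\sqrt T/m$. The set $\mathcal J$ of steps with $\|a_t\|\le4/(m\sqrt T)$ therefore has at least $T/2$ elements.

Let $E=\frac\eta2\sum_{t\in\mathcal J}a_ta_t^\top$, so that $\tr E\le8\eta/m^2$. Add the terms of $E$ to $A_0$ in order. Just before term $t$ is added, the running sum is at most $A_t$, so this term multiplies the determinant by at least $1+\eta/2$. Hence
\begin{align*}
\log\frac{\det(A_0+E)}{\det A_0}\ge\frac T2\log\left(1+\frac\eta2\right)\ge\frac{\sqrt T}8\;.
\end{align*}
For an upper bound, we apply Fischer's inequality to the blocks $V'$ and $V'^\perp$, and use $\log\det(I+Y)\le\tr Y$ on the second one:
\begin{align*}
\log\frac{\det(A_0+E)}{\det A_0}&\le(\ell+1)\log(1+2\bar R^2\tr E)+2R^2\tr E\le C\ell^2+\frac{16R^2}{m^2\sqrt T}\;.
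\end{align*}
Since $R^2/m^2=O(\ell^5)$, the two bounds are incompatible when $T$ is a large enough multiple of $\ell^5$.
\end{proof}

We turn to Alg.~\ref{alg:axis}, starting with its second step.

\begin{lemma}[Flat directions]
\label{lem:subspace}
Assume that $4^{-\ell-1}Q\preceq M\preceq2\ell Q$ and that $M-Q/3$ has at most $\ell$ negative eigenvalues. Let $V$ be the range of $(I-\frac1{2\ell}Q^{-1}M)^qQ^{-1/2}\Omega$. With probability at least $1-e^{-\ell}$, every $u$ can be written $u'+u''$ with
\begin{align*}
u'\in V\;,\qquad\|u'\|_M\le3\|u\|_M\;,\qquad\|u''\|_Q\le4\|u\|_M\;.
\end{align*}
\end{lemma}

\begin{proof}
Choose coordinates in which $Q=I$ and $M$ is diagonal, and let $P=I-M/(2\ell)$. Let $\mathcal E$ be the span of the coordinates whose eigenvalue is below $1/3$, and $\Omega_1$ the corresponding rows of $\Omega$. There are at most $\ell$ such rows. Each is within distance $s$ of the span of the others with probability at most $s$, and $\|\Omega_1^+\|_F^2$ is the sum of the inverse squares of these distances. Taking $s=e^{-\ell}/(2\ell)$ and applying Markov's inequality to $\|\Omega\|_F^2$, we find that, with probability at least $1-e^{-\ell}$, $\Omega_1$ has full row rank and $\|\Omega\|\|\Omega_1^+\|\le e^{C\ell}$.

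Write $u=u_0+u_1$, where $u_0$ is the part of $u$ on the eigenvalues below $1/6$. Then
\begin{align*}
\|u_0\|\le2^{\ell+1}\|u\|_M\;,\qquad\|u_0\|_M\le\|u\|_M\;,\qquad\|u_1\|\le\sqrt6\,\|u\|_M\;.
\end{align*}
Set $u'=P^q\Omega\,\Omega_1^+P^{-q}u_0\in V$, the inverse being taken on $\mathcal E$, or $u'=0$ if $\mathcal E=\{0\}$. The part of $u'$ in $\mathcal E$ is exactly $u_0$. On $\mathcal E^\perp$ the eigenvalues of $P$ lie in $[0,1-\frac1{6\ell}]$, and on the support of $u_0$ they exceed $1-\frac1{12\ell}$. Hence
\begin{align*}
\|u'-u_0\|\le e^{-q/(12\ell)}\|\Omega\|\|\Omega_1^+\|\|u_0\|\le\|u\|_M/\sqrt{2\ell}
\end{align*}
when $q$ is a large enough multiple of $\ell^2$. This gives $\|u'\|_M\le2\|u\|_M$ and $\|u-u'\|\le(\sqrt6+1)\|u\|_M$.
\end{proof}

Lemma~\ref{lem:cut} will confine the sublevel set in a weighted $\ell_1$ norm, whereas \eqref{eq:R2} concerns weighted $\ell_2$ norms. Removing outliers closes the gap between the two.

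\begin{lemma}[Axis]
\label{lem:axis}
Assume that $N\pi_i\le\omega$ for all $i$, where $\omega\lambda_0I\preceq2^{-10}r^2Q$. Let
\begin{align*}
\mathcal K=\Big\{u:\ \sum_i\pi_i|x_i^\top u|\le48r,\ \|u\|\le D\Big\}\;.
\end{align*}
Alg.~\ref{alg:axis} uses $O(\ell^4)$ synchronisations. With probability at least $1-(\ell+1)e^{-\ell}$, its output satisfies $\dist_Q(u,V_\ell)\le R/2$ for all $u\in\mathcal K$.
\end{lemma}

\begin{proof}
Each of the $\ell+1$ iterations needs $O(q\ell)$ products with $M_k$ and the broadcast of at most $\ell$ vectors, which gives the cost.

Let $y_i=x_i/r$. In iteration $k$, we have $\sum_{i\in\mathcal A_k}\pi_i\sum_s(y_i^\top e_s)^2\le\sum_s\|e_s\|_{M_k}^2\le\ell$. The mass removed is thus at most $1/(2\ell)$, and $\pi(\mathcal A_k)\ge\frac12$ for all $k\le\ell$. Apply regularity to $h=N\pi\mathbf 1_{\mathcal A_k}/\omega$, for which $\omega\bar h=\pi(\mathcal A_k)$ and $M_k=\omega H(h)/r^2+I/D^2$. By \eqref{eq:R1}, $M_k\preceq2\ell Q$. By \eqref{eq:R2}, $M_k\succeq(\frac12-2^{-10})Q\succeq Q/3$ on a subspace of codimension at most $\ell$. By \eqref{eq:scale}, $M_k\succeq4^{-\ell-1}Q$. Lemma~\ref{lem:subspace} therefore applies in every iteration, and we work on the event that its conclusion always holds.

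Let $m_k=\max_{u\in\mathcal K}\|u\|_{M_k}$, so that $m_0^2\le2\ell\cdot4^{\ell+1}$. Take $u\in\mathcal K$, decompose it as $u'+u''$ in iteration $k$, and set $\Theta=6\ell m_k$. For $i\in\mathcal A_{k+1}$, the Cauchy--Schwarz inequality gives
\begin{align*}
|y_i^\top u'|\le\sqrt2\,\ell\,\|u'\|_{M_k}\le\Theta\;.
\end{align*}
We split $\mathcal A_{k+1}$ in two.
\begin{itemize}
\item If $|y_i^\top u''|\le\Theta$, then $(y_i^\top u)^2\le2\Theta|y_i^\top u|$. Since $u\in\mathcal K$, these points contribute at most $96\Theta$ to $\|u\|_{M_{k+1}}^2$.
\item Otherwise $(y_i^\top u)^2\le4(y_i^\top u'')^2$. We have $(r\Theta)^2\ge2\ell r^2\|u''\|_Q^2\ge2\ell\|u''\|_S^2$. By \eqref{eq:tail}, these points contribute at most $8\omega\lambda_0\|u''\|^2/r^2\le2^{-7}\|u''\|_Q^2\le m_k^2/8$.
\end{itemize}
Adding $\|u\|^2/D^2\le1$, we obtain
\begin{align*}
m_{k+1}^2\le1+576\,\ell\,m_k+m_k^2/8\le m_k^2/4+C\ell^2\;.
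\end{align*}
After $\ell$ iterations, $m_\ell\le C\ell$. Finally, $\dist_Q(u,V_\ell)\le4m_\ell$ by Lemma~\ref{lem:subspace}, and this is at most $R/2$ when $R$ is a large enough multiple of $\ell$.
\end{proof}

We can now assemble the pieces.

\begin{lemma}[Convergence]
\label{lem:convergence}
In both the smooth and the Lipschitz case, Alg.~\ref{alg:main} uses $O(\ell^6)$ synchronisations and returns a point $w\in\dom\psi$. With probability at least $1-e^{-\ell/2}$, it satisfies $f(w)\le f^*+\Delta_*$.
\end{lemma}

\begin{proof}
There are fewer than $\ell$ stages. Each uses $T+1$ gradients, $O(T)$ further synchronisations to compute the $c_i$, and at most one call to Alg.~\ref{alg:axis}. This gives the cost. The points $v_t$ lie in $\dom\psi$, and hence so does $w$. Since $f\le f_\rho$ for all $\rho\ge0$, it remains to prove the invariants.

\emph{Initial state.} We have $Q\preceq2I/D^2$, so \eqref{eq:I2} holds with $V=\{0\}$. In the smooth case, $f(w_0)-f^*\le\frac12\|H(\mathbf 1)\|D^2\le\ell N\lambda_0D^2$ and $f_{2r_0}\le f+2r_0^2$. In the Lipschitz case, $f(w_0)-f^*\le\|H(\mathbf 1)\|^{1/2}D\le(\ell+\lambda_0)D$ and $f_{2r_0}\le f+2D$. So \eqref{eq:I1} holds.

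\emph{The certificate.} Assume that both invariants hold at the start of a stage. The vector $G(z)$ is a subgradient of the convex function $\Phi(z)=B(v-w)/\Delta+\xi$. On $\mathcal C$, we have $\Phi(z)\ge[f_\rho(v)-f_\rho(w)]/\Delta\ge-1$. For $\|z\|\le\gamma$, Lemma~\ref{lem:inner} gives $\Phi(z)\le4$. The assumptions of Lemma~\ref{lem:certificate} are thus met.

Take $v\in\mathcal L$. Let $z^v\in\mathcal C$ represent $(v,\xi^v)$, where
\begin{align*}
\Delta\,\xi^v=\psi(v)-\psi(w)+g_\rho(w)^\top(v-w)=f_\rho(v)-f_\rho(w)-B(v-w)\;.
\end{align*}
We check that $z^v\in\mathcal Z$. Since $w\in\mathcal L$, \eqref{eq:I2} gives $\dist(z^v,V')\le R$. By \eqref{eq:scale}, $\|v-w\|_Q\le2^{\ell+1}$, and Lemma~\ref{lem:inner} then gives $\xi^v\ge-3-\ell N4^{\ell+1}$. By convexity, $\frac\tau N\sum_ic_i(w)\le L_{\rho+\tau}(w)-L_\rho(w)\le\Delta$. Lemma~\ref{lem:cut} with $y=w$ now yields $f(v)\ge f_\rho(w)+\Delta\,\xi^v-4\ell\Delta$, so $\xi^v\le1+4\ell$. Altogether $\|z^v\|\le\bar R$.

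Since $z_t\in\mathcal C$, we have $\Delta\,G_t^\top(z_t-z^v)\ge g_\rho(v_t)^\top(v_t-v)+\psi(v_t)-\psi(v)$. Lemma~\ref{lem:certificate} therefore gives
\begin{align*}
\sum_tp_t\left[g_\rho(v_t)^\top(v_t-v)+\psi(v_t)-\psi(v)\right]\le\Delta/4\;.
\end{align*}
Apply Lemma~\ref{lem:cut} with $y=v_t$, add $\psi(v)$, and average with the weights $p_t$. With $\bar v=\sum_tp_tv_t$, we get for every $v\in\mathcal L$
\begin{align}
f_\rho(\bar v)+\frac1N\sum_{i,t}p_t\,c_i(v_t)\,|x_i^\top(v-v_t)|\le f(v)+\frac\Delta4+4r\bar c\;.\label{eq:key}
\end{align}

\emph{Descent step.} Here $4r\bar c\le\Delta/4$. Taking for $v$ a minimiser of $f$ in \eqref{eq:key} gives $f_\rho(\bar v)\le f^*+\Delta/2$, which is \eqref{eq:I1} for the next stage. The set $\mathcal L$ shrinks while $Q$ and $V$ are unchanged, so \eqref{eq:I2} persists.

\emph{Thinning step.} Here $\Delta<16r\bar c$. For $v\in\mathcal L$, the double sum in \eqref{eq:key}, with its factor $1/N$, is at most $\frac54\Delta+4r\bar c\le24r\bar c$. By the triangle inequality,
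\begin{align*}
\sum_i\pi_i|x_i^\top(v-v')|\le48r\qquad\text{for all }v,v'\in\mathcal L\;.
\end{align*}
By \eqref{eq:beta}, $c_i\le\beta\rho\le2\beta r$. Thus $N\pi_i\le\omega$ with $\omega=32\beta r^2/\Delta$, and \eqref{eq:scale} gives $\omega\lambda_0I\preceq2^{-10}r^2Q$. Lemma~\ref{lem:axis} shows that the new subspace satisfies $\dist_Q(v-v',V)\le R/2$. Halving $r$ at most doubles $\|\cdot\|_Q$, so \eqref{eq:I2} holds at the next stage. So does \eqref{eq:I1}, because the smoothing radius has decreased.

The only random steps are the calls to Alg.~\ref{alg:axis}. Their total probability of failure is at most $\ell(\ell+1)e^{-\ell}\le e^{-\ell/2}$.
\end{proof}

In the smooth case, the accuracy $\Delta_*$ is proportional to $D^2$, so restarts turn it into a linear rate. We place these restarts inside an accelerated proximal point method~\citep{monteiro,lin}, whose short analysis we include.

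\begin{lemma}[Linear rate]
\label{lem:linear}
Assume that each $\phi_i'$ is $1$-Lipschitz and that $f$ is $\mu$-strongly convex. The domain may be unbounded. Given $w^0\in\dom\psi$ and $\epsilon\in(0,1)$, one can find $w$ with $f(w)-f^*\le\epsilon[f(w^0)-f^*]$ in
\begin{align*}
O\left(\ell^7\left(1+\sqrt{\lambda_0/\mu}\right)\log(2/\epsilon)\right)
\end{align*}
expected synchronisations.
\end{lemma}

\begin{proof}
Let $\sigma=\max(\mu,2^{20}\lambda_0)$. We first show that, for any $y$, $O(\ell^7)$ expected synchronisations suffice to find $w^+$ and $g\in\partial f(w^+)$ such that
\begin{align}
\|g+\sigma(w^+-y)\|\le\sigma\|w^+-y\|\;.\label{eq:test}
\end{align}
Let $\psi_y=\psi+\frac\sigma2\|\cdot-y\|^2$ and let $y^*$ minimise $L_0+\psi_y$. Suppose we know a point within distance $\delta$ of $y^*$. Restrict $\psi_y$ to the ball of radius $\delta$ around this point, and run Alg.~\ref{alg:main} with $D=2\delta$. If it succeeds, its error is at most $2^{17}\lambda_0\delta^2\le\sigma\delta^2/8$. By strong convexity, its output is within $\delta/2$ of $y^*$.

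The function $L_0$ is $\chi\sigma$-smooth for $\chi=\ell N$. The proximal gradient map
\begin{align*}
\mathcal T(w)=\argmin_v\ \nabla L_0(w)^\top v+\frac{\chi\sigma}2\|v-w\|^2+\psi_y(v)
\end{align*}
is then a contraction with factor $\chi/(\chi+1)$ and fixed point $y^*$. Hence $\delta=(\chi+1)\|y-\mathcal T(y)\|$ lies between $\|y-y^*\|$ and $2(\chi+1)\|y-y^*\|$. If $\delta=0$, we return $w^+=y$ and $g=0$. Otherwise we start from $y$ and halve $\delta$ as above, $\ell$ times. With probability at least $1-\ell e^{-\ell/2}\ge\frac12$, we obtain $w$ with $\|w-y^*\|\le\|y-y^*\|/(2\chi+1)$. Set $w^+=\mathcal T(w)$ and
\begin{align*}
g=\nabla L_0(w^+)-\nabla L_0(w)-\chi\sigma(w^+-w)-\sigma(w^+-y)\;.
\end{align*}
The optimality condition for $w^+$ gives $g\in\partial f(w^+)$, whatever $w$ is. The map $v\mapsto\chi\sigma v-\nabla L_0(v)$ is $\chi\sigma$-Lipschitz and $\|w^+-y^*\|\le\|w-y^*\|$. So, in case of success,
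\begin{align*}
\|g+\sigma(w^+-y)\|\le2\chi\sigma\|w-y^*\|\le\sigma\left(\|y-y^*\|-\|w-y^*\|\right)\le\sigma\|w^+-y\|\;.
\end{align*}
Node 1 checks \eqref{eq:test} and repeats the procedure until it holds, which takes at most two attempts on average.

For the outer loop, let $\theta=\sqrt{\mu/\sigma}\le1$ and $v^0=w^0$. At step $t$, set $y=(w^t+\theta v^t)/(1+\theta)$ and compute $(w^{t+1},g)$ satisfying \eqref{eq:test}. Then let $v^{t+1}$ minimise
\begin{align*}
\Gamma(v)=\frac\mu2\|v-v^t\|^2+\theta\left[g^\top(v-w^{t+1})+\frac\mu2\|v-w^{t+1}\|^2\right].
\end{align*}
Let $w^*$ minimise $f$. We have
\begin{align*}
\Gamma(w^*)&=\Gamma(v^{t+1})+(1+\theta)\tfrac\mu2\|v^{t+1}-w^*\|^2\;,\\
\Gamma(w^*)&\le\tfrac\mu2\|v^t-w^*\|^2-\theta\,[f(w^{t+1})-f^*]\;,\\
\Gamma(v^{t+1})&\ge\theta\,g^\top(v^t-w^{t+1})-\tfrac{\theta^2}{2\mu}\|g\|^2\;.
\end{align*}
The second line uses the strong convexity of $f$, and the third follows by dropping the last term of $\Gamma$. Let $\Psi_t=f(w^t)-f^*+\frac\mu2\|v^t-w^*\|^2$. Combining these relations with $f(w^t)\ge f(w^{t+1})+g^\top(w^t-w^{t+1})$ gives
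\begin{align*}
\Psi_t\ge(1+\theta)\Psi_{t+1}+(1+\theta)\,g^\top(y-w^{t+1})-\frac{\|g\|^2}{2\sigma}\;.
\end{align*}
Squaring \eqref{eq:test} shows that $g^\top(y-w^{t+1})\ge\|g\|^2/(2\sigma)$, so $\Psi_{t+1}\le\Psi_t/(1+\theta)$. Since $\Psi_0\le2[f(w^0)-f^*]$, it is enough to take $O(\theta^{-1}\log(2/\epsilon))$ steps.
\end{proof}

\section{Performance on Gaussian-like features}
\label{sec:gaussian}
It remains to find the values of $S$, $\lambda_0$ and $\ell$ for random data. We then read off how the number of synchronisations depends on the number of nodes, first for smooth losses and then for non-smooth ones.

\subsection{Details of the model}
\begin{assumption}
\label{ass:features}
We have $x_i=\Sigma^{1/2}\zeta_i$ with $\Sigma\succ0$. The $\zeta_i$ are independent, $\mathbb E\,\zeta_i\zeta_i^\top=I$, and for some $\nu\ge1$, every subspace $V$ and every $t\ge0$,
\begin{align*}
\mathbb P\left(\big|\|\Pi_V\zeta_i\|-\sqrt{\dim V}\big|\ge t\right)\le2e^{-t^2/\nu^2}\;.
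\end{align*}
\end{assumption}

This holds with an absolute $\nu$ for centred Gaussian features, which is the model of \citet{dsaga}. It also holds when $\zeta_i$ has independent, centred, sub-Gaussian coordinates of unit variance~\citep[Theorem~2.1]{rudelson}. From now on, constants may depend on $\nu$ and on nothing else, and the algorithm is given $\nu$.

Assumption~\ref{ass:features} makes the $\zeta_i$ isotropic and sub-Gaussian. We may therefore use Theorem~1.4 of \citet{liaw}, applied to an ellipsoid. It states that, if the rows of $Z$ are $m$ fixed ones among the $\zeta_i^\top$ and $Y$ is a fixed matrix, then with probability at least $1-e^{-t^2}$,
\begin{align}
\big|\|ZYu\|-\sqrt m\,\|Yu\|\big|\le C\left(\|Y\|_F+t\|Y\|\right)\|u\|\qquad\text{for all }u\;.\label{eq:deviation}
\end{align}

\begin{lemma}[Reweighted covariances]
\label{lem:random}
Let $a=\log N$. Under Assumption~\ref{ass:features}, with probability at least $1-1/N$, every $h\in[0,1]^N$ satisfies
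\begin{align*}
&H(h)\preceq Ca\,\bar h\,\Sigma+Ca^2\frac{\tr\Sigma}NI\;,\\
&H(h)+Ca^2\frac{\tr\Sigma}NI-\frac{\bar h}{64}\Sigma\ \text{ has at most $Ca$ negative eigenvalues.}
\end{align*}
\end{lemma}

\begin{proof}
Fix $m\in\{1,\dots,N\}$. Let $\theta=C_2a\tr\Sigma/m$, where $C_2\ge1$ is chosen below. Let $\mathcal E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\theta$, so that $\dim\mathcal E\le m/(C_2a)\le m$. For a set $\mathcal A$ of $m$ datapoints, let $Z_{\mathcal A}$ and $X_{\mathcal A}$ have rows $\zeta_i^\top$ and $x_i^\top$, $i\in\mathcal A$.

Apply \eqref{eq:deviation} with $t^2=(m+3)a$ to $Y=\Pi_{\mathcal E}$ and to $Y=\Sigma^{1/2}\Pi_{\mathcal E^\perp}$. There are at most $N^m$ sets $\mathcal A$. Outside of an event of probability $2N^{-3}$, all of them satisfy
\begin{align}
\|Z_{\mathcal A}\Pi_{\mathcal E}\|\le C_1\sqrt{ma}\;,\qquad\|X_{\mathcal A}\Pi_{\mathcal E^\perp}\|^2\le Ca^2\tr\Sigma\;,\label{eq:upper}
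\end{align}
where $C_1\ge1$ does not depend on $C_2$.

Let $k=\lceil96\nu^2\log(2N)\rceil$, and call \emph{frame} a matrix $W$ with $k$ orthonormal columns in $\mathcal E$. For a fixed frame, $\|W^\top\zeta_i\|\le\sqrt k/2$ has probability at most $2e^{-k/(4\nu^2)}$. The probability that this happens for $m/2$ or more of the $N$ datapoints is at most
\begin{align*}
\left(2Ne^{-k/(4\nu^2)}\right)^{\lceil m/2\rceil}\le e^{-km/(16\nu^2)}\;.
\end{align*}
Otherwise, $\|Z_{\mathcal A}W\|_F^2\ge mk/8$ for every $\mathcal A$. Let $\eta=1/(10C_1\sqrt a)$. The set of frames has an $\eta$-net in operator norm with at most $(3/\eta)^{k\dim\mathcal E}$ elements. We choose $C_2$ so that this is at most $e^{km/(32\nu^2)}$. The lower bound then holds on the whole net, except with probability $e^{-km/(32\nu^2)}\le N^{-3}$. By \eqref{eq:upper}, passing from the net to an arbitrary frame changes $\|Z_{\mathcal A}W\|_F$ by at most $\sqrt{mk}/10$. Thus
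\begin{align}
\|Z_{\mathcal A}W\|_F^2\ge mk/16\qquad\text{for all frames $W$ and all }\mathcal A\;.\label{eq:lower}
\end{align}
A union bound over $m$ shows that \eqref{eq:upper} and \eqref{eq:lower} hold for all $m$ with probability at least $1-3N^{-2}\ge1-1/N$.

We now pass from sets to weights. Any $h'\in[0,1]^N$ with $\sum_ih_i'=m$ is a convex combination of indicators of sets of size $m$. Write $u=u_1+u_2$ with $u_1\in\mathcal E$ and $u_2\in\mathcal E^\perp$. By \eqref{eq:upper},
\begin{align*}
\sum_ih_i'(x_i^\top u)^2\le Cma\|u\|_\Sigma^2+Ca^2\tr\Sigma\,\|u\|^2\;.
\end{align*}
Every non-zero $h$ lies below such an $h'$ with $m=\lceil N\bar h\rceil\le N\bar h+1$. This proves the first claim.

By \eqref{eq:lower}, the quadratic form $\sum_ih_i'\zeta_i\zeta_i^\top$ has trace at least $mk/16$ on every $k$-dimensional subspace of $\mathcal E$. Its restriction to $\mathcal E$ therefore has fewer than $k$ eigenvalues below $m/16$. The same is trivially true if $\dim\mathcal E<k$. So $\sum_ih_i'(x_i^\top u_1)^2\ge\frac m{16}\|u_1\|_\Sigma^2$ for all $u$ in a subspace of codimension less than $k$. On this subspace, we use $(s_1+s_2)^2\ge s_1^2/2-s_2^2$, the second bound in \eqref{eq:upper}, and $m\|u_2\|_\Sigma^2\le m\theta\|u\|^2$ to get
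\begin{align*}
\sum_ih_i'(x_i^\top u)^2\ge\frac m{32}\|u\|_\Sigma^2-Ca^2\tr\Sigma\,\|u\|^2\;.
\end{align*}
If $N\bar h\ge1$, then $h$ lies above such an $h'$ with $m=\lfloor N\bar h\rfloor\ge N\bar h/2$, which proves the second claim. If $N\bar h<1$, the claim follows from $\bar h\Sigma\preceq(\tr\Sigma/N)I$.
\end{proof}

The exceptional directions do occur. If $h$ selects the fraction $p$ of a standard Gaussian distribution closest to a hyperplane through the origin, the curvature is $p$ along the hyperplane but of order $p^3$ across it. The logistic loss weights the data in much this way around a predictor of large norm.

\subsection{Smooth losses in the large cluster regime}
Let $d_\lambda=\tr[\Sigma(\Sigma+\lambda I)^{-1}]$ be the effective dimension, with $d_0=d$. Node 1 holds $x_1,\dots,x_n$ and computes $\hat\Sigma=\frac1n\sum_{i\le n}x_ix_i^\top$. The other datapoints may be assigned to the nodes in any way.

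Let $\lambda\ge0$ and $n\ge C(d_\lambda+\log N)$. Applying \eqref{eq:deviation} to $Y=\Sigma^{1/2}(\Sigma+\lambda I)^{-1/2}$ shows that, with probability at least $1-1/N$, we have $|\|u\|_{\hat\Sigma}-\|u\|_\Sigma|\le\frac14\|u\|_{\Sigma+\lambda I}$ for all $u$. This implies
\begin{align}
\hat\Sigma\preceq3\Sigma+\lambda I\qquad\text{and}\qquad\Sigma\preceq3\hat\Sigma+\lambda I\;.\label{eq:local}
\end{align}
If node 1 knows $\Sigma$, we set $\hat\Sigma=\Sigma$ instead, and \eqref{eq:local} holds for any $n$.

\begin{theorem}[Smooth losses]
\label{thm:smooth}
Let Assumption~\ref{ass:features} hold and let $\lambda\ge\tr\Sigma/N$. Suppose that $n\ge C(d_\lambda+\log N)$, or that node 1 knows $\Sigma$. With probability at least $1-2/N$ over the features, the following holds simultaneously for all convex losses with $1$-Lipschitz derivative and all $\psi$ and $\mu>0$ such that $f$ is $\mu$-strongly convex. Given $\lambda$, $\mu$, $w^0\in\dom\psi$ and $\epsilon\in(0,1)$, the method of Lemma~\ref{lem:linear} returns $w$ with $f(w)-f^*\le\epsilon[f(w^0)-f^*]$ after
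\begin{align*}
O\left(\log^8(Nd)\left(1+\sqrt{\lambda/\mu}\right)\log(2/\epsilon)\right)
\end{align*}
expected synchronisations. In particular, if $n\ge C(d+\log N)$ or $\Sigma$ is known, one may take $\lambda/\mu=\kappa/N$, where $\kappa=\tr\Sigma/\mu$, whatever the number of nodes.
\end{theorem}

\begin{proof}
Assume that Lemma~\ref{lem:random} and \eqref{eq:local} hold. Take $S=\hat\Sigma/192$, $\lambda_0=C\lambda\log^2N$ and $\ell=\lceil C\log(Nd)\rceil$. The bound $\Sigma\preceq576S+\lambda I$ turns the first claim of Lemma~\ref{lem:random} into \eqref{eq:R1}. The bound $S\preceq\Sigma/64+\lambda I$ turns the second claim into \eqref{eq:R2}, and also gives $S\preceq N\lambda_0I$. The features are thus $(S,\lambda_0,\ell)$-regular. This event does not involve the losses, and Lemma~\ref{lem:linear} applies to all of them.
\end{proof}

The number of nodes enters only through the condition on $n$. When $d\ge\log N$, it is enough that the ratio $dK/N$ of \citet{dsaga} be a small constant. If the nodes hold fewer points, the bound degrades gradually. Indeed $d_\lambda\le\tr\Sigma/\lambda$, so a value of $\lambda$ of order $\tr\Sigma/n$ is admissible as soon as $n$ exceeds a constant times $\log N$. Up to logarithms, the theorem is then never worse than the rate $1+\sqrt{\kappa/n}$ of \citet{lee}.

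\subsection{Removing smoothness and strong convexity}
\begin{theorem}[Lipschitz losses]
\label{thm:lipschitz}
Let Assumption~\ref{ass:features} hold. Suppose that $n\ge C(d+\log N)$, or that node 1 knows $\Sigma$. With probability at least $1-2/N$ over the features, the following holds simultaneously for all convex $1$-Lipschitz losses, all $D>0$ and all $\psi$ whose domain has diameter at most $D$ for $\|\cdot\|_\Sigma$. Given $D$, Alg.~\ref{alg:main} run in whitened coordinates uses $O(\log^6(Nd))$ synchronisations. With probability at least $1-1/N$ over its own draws, it returns $w$ with
\begin{align*}
f(w)-f^*\le C\log^3(Nd)\,\frac{Dd}N\;.
\end{align*}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:random} to the $\zeta_i$, whose covariance has trace $d$, and use \eqref{eq:local} with $\lambda=0$. Node 1 works with the variable $\hat\Sigma^{1/2}w$ and converts the vectors it sends and receives. The features become $\hat\Sigma^{-1/2}\Sigma^{1/2}\zeta_i$. By congruence, they satisfy the two claims obtained for the $\zeta_i$ with each identity matrix replaced by $\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$. This matrix lies between $I/3$ and $3I$. The new features are therefore $(I/192,\lambda_0,\ell)$-regular with $\lambda_0=C(d/N)\log^2N$ and $\ell=\lceil C\log(Nd)\rceil$. The new domain has Euclidean diameter at most $\sqrt3D$, and the result is the Lipschitz case of Lemma~\ref{lem:convergence}.
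\end{proof}

The theorem covers the hinge, absolute and quantile losses, and the logistic loss even on separable data. When $N/d$ is large, its accuracy is well below the usual sampling error $D\sqrt{d/N}$. It also says something on a single machine. For whitened features, the generic guarantee for Lipschitz finite sums is $\tilde O(1+\sqrt{d/N}\,D/\epsilon)$ passes for an error $\epsilon$~\citep{woodworth}. At the accuracy of Theorem~\ref{thm:lipschitz}, this is about $\sqrt{N/d}$ passes, against our polylogarithmic number.

\section{Conclusion}
We showed that, on Gaussian-like features, distributing a linear model costs only logarithmic factors in passes and synchronisations compared with the guarantees of accelerated sequential methods. This holds for every smooth convex loss and every labelling, as long as the objective is strongly convex and one node can estimate the covariance. For Lipschitz losses, the same method reaches an error of order $Dd/N$, up to logarithms, in polylogarithmically many synchronisations. The local and global Hessians need not be close. What matters is that each Hessian has few flat directions.

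Several questions are left open. We proved no lower bound, so we do not know whether the term $\sqrt{\kappa/N}$ and the accuracy $Dd/N$ are the best possible for these features. Our constants and powers of the logarithm are far from practical, and we did not count the auxiliary computations of node 1, which include forming a $d\times d$ covariance matrix. It would be useful to know whether a simpler method, such as L-BFGS or distributed SAGA itself, benefits from the same structure. Finally, Assumption~\ref{ass:features} with a moderate $\nu$ excludes very sparse features such as those of advertising data, for which another notion of regularity is needed.

\end{document}
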